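\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ev}{\mathrm{e}}
\newcommand{\od}{\mathrm{o}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Fast Exact Recovery of Random Images from the Approximate Discrete
Radon Transform at the Entropy Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many line sums of the approximate discrete Radon transform are
needed to recover a random square image with $N$ pixels. Suppose the pixels are
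independent and share a log-concave law on a finite set of integers, such as any
binary or uniform law, with entropy $H>0$. Then the threshold is
$(4+o(1))HN/\log_2N$. Just above it, a fixed set of lines in one quadrant yields
the exact image with high probability in $\cO(N\log N)$ operations. Just below
it, every method fails with high probability, even if it chooses lines adaptively
from all four quadrants.
\end{abstract}

\section{Introduction}

Tomography seeks a function from its integrals along lines. The approximate
discrete Radon transform (ADRT) of Brady and of G\"otz and Druckm\"uller
\cite{brady,GD96} models these integrals by sums of pixels along recursively built
digital lines. For a square image with $N$ pixels, each of its four quadrants
consists of about $3N/2$ sums and takes $\cO(N\log N)$ additions to compute.

Press inverted the ADRT iteratively \cite{press}, and Rim found an exact inverse
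of cost $\cO(N\log N)$ that reads a single quadrant \cite{rim}. Later work
describes the range and treats noisy data \cite{range,oblique}. All of these
inverses read at least $N$ sums, as they must for real-valued images. For an image
with few gray levels, however, one sum may carry on the order of $\log N$ bits, so
counting leaves room for recovery from $\cO(N/\log N)$ sums. It is not clear that
lines can carry this much information, or that it could be extracted quickly.
Reconstructing a binary image from three or more lattice directions is NP-hard in
general \cite{GGP}. There are effective heuristics for few projections
\cite{GKMZ,RLH}, and recovery guarantees for sparse images \cite{AFST,PSS}, but a
typical binary image is not sparse.

We show that the ADRT attains the counting bound, including its constant, at the
cost of the forward transform. For independent pixels with a common log-concave law
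on a finite set of integers, $(4+o(1))HN/\log_2N$ sums are necessary and
sufficient, where $H$ is the entropy of a pixel. In particular, almost every binary
image can be computed in $\cO(N\log N)$ operations from
$(4+\varepsilon)N/\log_2N$ fixed line sums. The order $N/\log N$ persists for all
bounded integer images with independent columns and known pixel means. These
results are asymptotic, and we make no claim for practical image sizes.

The closest earlier work lies outside tomography. When sums over \emph{arbitrary}
subsets are allowed, recovering $N$ bits is the coin weighing problem of Erd\H{o}s
and R\'enyi \cite{ER}. Lindstr\"om \cite{lindstrom} and Cantor and Mills \cite{CM}
solved it with $(2+o(1))N/\log_2N$ sums, by designing subsets that pack many digits
into each sum. Our subsets are prescribed by the geometry. They have at most
$\sqrt N$ elements, which turns the constant $2$ into $4$. We also build on
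Ar{\i}kan's polar codes and their successive cancellation decoder \cite{arikan}.
Haghighatshoar, Abbe and Telatar \cite{HAT} carried polarization over to integer
arithmetic, and showed that $o(N)$ Hadamard coefficients retain almost all the
entropy of a discrete source. Yuan et al.\ \cite{yuan} proved exact recovery
guarantees in that framework.

Our proof has three new steps. First, the difference identity behind Rim's inverse
reduces each projection, given the preceding ones, to a $k$-th finite difference of
a polar transform of the image, where typically $k\approx\frac14\log_2N$. Second, a
Schwarz lemma argument extracts almost $k$ bits from each sample of a $k$-th
difference. Third, we show that the number of bits left to extract is
asymptotically the entropy of the image.

\section{Main Result}

Throughout, $N=4^n$, the image $A(i,j)$ has rows $0\le i<2^n$ and columns
$0\le j<2^n$, and $\log$ has base $2$. An operation is an arithmetic operation, a
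comparison, a rounding, a table lookup, or the drawing of one random pixel. A law
$p$ on $\ZZ$ is \emph{log-concave} if its support is an interval and
$p(u)^2\ge p(u-1)p(u+1)$ for all $u$. Every law on $\{0,1\}$ is log-concave, as is
every uniform law on an interval.

\begin{theorem}\label{thm:main}
Fix $\varepsilon>0$ and a log-concave law on $\{0,\dots,q\}$ with entropy $H>0$.
Let the pixels of $A$ be independent with this law.
\begin{enumerate}[label=(\roman*)]
\item For all large $N$ there is a fixed set $\Omega$ of digital lines in one
quadrant, with
\[
  |\Omega|\le(4+\varepsilon)\frac{HN}{\log N},
\]
and a randomized algorithm of cost $\cO(N\log N)$ that returns $A$ from the sums
over $\Omega$ with probability at least $1-N^{-2}$.
\item Any procedure that reads at most $(4-\varepsilon)HN/\log N$ sums, possibly
chosen adaptively from all four quadrants, returns $A$ with probability $o(1)$.
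\end{enumerate}
\end{theorem}

The same construction needs much weaker assumptions if one gives up a bounded
number of bits per pixel.

\begin{theorem}\label{thm:general}
For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following
property. For each integer $q\ge1$ and all large $N$ there is a set $\Omega$ of
digital lines in one quadrant, depending only on $N,q,\varepsilon$, with
\[
  |\Omega|\le(4+\varepsilon)\frac{(\log q+C_\varepsilon)N}{\log N}.
\]
Let $A$ be any random integer image whose columns are independent and whose pixels
are each confined to an interval of length $q$. Given $\EE A$ and the sums over
$\Omega$, a deterministic algorithm of cost $\cO(N\log N)$ returns $A$ with
probability at least $1-N^{-2}$.
\end{theorem}

The pixels within a column may be arbitrarily dependent. For instance,
Theorem~\ref{thm:general} applies to \emph{every} fixed bounded integer image once
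its columns are multiplied by independent random signs. Both algorithms use few
projections and tolerate large errors in most of the data.

\begin{proposition}\label{prop:noise}
In Theorems~\ref{thm:main}(i) and~\ref{thm:general}, the set $\Omega$ involves only
$\cO(\sqrt{N/\log N})$ of the $\sqrt N$ slopes. Moreover, there are $c>0$,
independent of $N$, and a subset $\Omega_0\subset\Omega$ of at most $N^{1-c}$ lines
such that the conclusions still hold under arbitrary errors of size less than $1/2$
in each sum in $\Omega_0$ and at most $N^c$ in each other sum.
\end{proposition}

We begin with the transform, and arrange its intermediate values on a binary tree.

\begin{definition}[Single-quadrant ADRT]
Extend $A$ by zero to all rows $i\in\ZZ$. For $0\le m\le n$, $0\le\ell<2^{n-m}$,
$0\le s<2^m$ and $h\in\ZZ$, define $R^\ell_m(h,s)$ by $R_0^\ell(h,0)=A(h,\ell)$ and
\begin{equation}\label{eq:adrt}
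  R^\ell_{m+1}(h,2s+b)=R^{2\ell}_m(h,s)+R^{2\ell+1}_m(h+s+b,s),\qquad b\in\{0,1\}.
\end{equation}
Then $R^0_n(h,s)$ is the sum of $A$ over the \emph{digital line} with offset $h$
and slope $s$. This line has one pixel in each column, and it meets the square when
$-s\le h<2^n$. The other three quadrants are the same sums for reflected and
transposed copies of $A$.
\end{definition}

We let the algorithm fill a \emph{margin}, consisting of the rows $-2^n\le i<0$ and
$2^n\le i<2^{n+1}$, with values of its own. For Theorem~\ref{thm:general} these are
zeros. For Theorem~\ref{thm:main} they are independent draws from the pixel law,
and this is the only randomization. By linearity, one forward transform of the
margin converts the given sums into those of the enlarged image. From now on $A$
denotes the enlarged image, which is known outside the square.

Call a pair $(m,s)$ a \emph{node} of depth $m$. Its \emph{even} and \emph{odd}
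children are $(m+1,2s)$ and $(m+1,2s+1)$, so the leaves correspond to the slopes.
An array $F$ at a node has \emph{entries} $F^\ell_m(h,s)$ indexed by $(\ell,h)$.
When passing from a node to its children we abbreviate
\[
\begin{aligned}
  F_1&=F^{2\ell}_m(h,s), & F_2&=F^{2\ell+1}_m(h+s,s),\\
  F^\ev&=F^\ell_{m+1}(h,2s), & F^\od&=F^\ell_{m+1}(h,2s+1).
\end{aligned}
\]
With $\Delta f(h)=f(h+1)-f(h)$, the recursion \eqref{eq:adrt} becomes
\begin{equation}\label{eq:rim}
  R^\ev=R_1+R_2,\qquad R^\od=R^\ev+\Delta R_2.
\end{equation}
The second relation is the difference identity of \cite{rim}.

\begin{definition}[Reduced transform and windows]
At the root put $U=R$ and $I=\{0,\dots,2^n-1\}$. Define the \emph{reduced
transform} $U$ and the \emph{window} $I$ at the children of $(m,s)$ by
\begin{equation}\label{eq:polar}
  U^\ev=U_1+U_2,\qquad U^\od=U_2,\qquad
  I^\ev=I\cup(I-s),\qquad I^\od=I\cap(I-s).
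\end{equation}
Write $|s|$ for the number of ones in the binary expansion of $s$, and set
$K=R-\Delta^{|s|}U$ at the node $(m,s)$.
\end{definition}

Up to shifts, $U$ is Ar{\i}kan's transform over the integers. To each entry we
attach a set $P$ of pixels: the single pixel $(h,\ell)$ at the root, and
$P^\ev=P^\od=P_1\cup P_2$ below it. An entry is \emph{interior} if $P$ lies in the
square together with its margin.

\begin{lemma}[Properties]\label{lem:prop}
~
\begin{enumerate}[label=(\roman*)]
\item $K=0$ at the root, $K^\ev=K_1+K_2$, and $K^\od=R^\ev+\Delta K_2$.
\item At depth $m$ the window is an interval in $(-2^m,2^n)$ whose length differs
from $2^n$ by less than $2^m$. Also $|I^\ev|+|I^\od|=2|I|$.
\item The set $P$ has one pixel in each of the columns
$\ell2^m\le j<(\ell+1)2^m$. Every entry with $h\in I$ is interior, and interior
entries are formed from interior entries.
\end{enumerate}
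\end{lemma}

\begin{proof}
Part (i) follows from \eqref{eq:rim} and \eqref{eq:polar}, since $|2s|=|s|$ and
$|2s+1|=|s|+1$. For (ii), use induction: at depth $m<n$ we have
$|I|>2^n-2^m>s$, so the two new windows are intervals of lengths $|I|\pm s$. For
(iii), induction also shows that the rows of $P$ lie in $[h,h+2^m)$.
\end{proof}

The next lemma reduces inversion to finding $U$ at a collection of nodes, one after
another.

\begin{lemma}[Successive cancellation]\label{lem:cancel}
Choose a set of \emph{terminal} nodes that meets every path from the root to a leaf
exactly once. Traverse the tree depth first, even child first, turning back at
terminal nodes. Suppose that $U$ is supplied at each terminal node after we arrive
there. Then $\cO(N\log N)$ operations suffice to do the following.
\begin{enumerate}[label=(\roman*)]
\item On arrival at a node, compute $K$ and the entries of $U$ with $h\notin I$.
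\item On departure from a node, compute $U$ and $R$. At the root this gives $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
At the root, (i) is given. We reach an odd child only after leaving its even
sibling, so $R^\ev$ and $U^\ev$ are then available. Thus Lemma~\ref{lem:prop}(i)
gives $K$ at both children. If $h\notin I^\ev$, then $U_1$ and $U_2$ are known. If
$h\notin I^\od$, then at least one of them is known, and $U^\od=U_2=U^\ev-U_1$.

At a terminal node, $R=K+\Delta^{|s|}U$. At any other node, $U_2=U^\od$ and
$U_1=U^\ev-U^\od$. As in \cite{rim}, we obtain $R_2$ by summing
$\Delta R_2=R^\od-R^\ev$, and then $R_1=R^\ev-R_2$.

All arrays vanish outside a range $|h|=\cO(2^n)$, so they have size
$\cO(N2^{-m})$ at depth $m$. We spend $\cO(1)$ operations per entry at nonterminal
nodes and $\cO(n)$ at terminal ones. Since $\sum2^{-m}=1$ over the terminal nodes,
the total is $\cO(Nn)$.
\end{proof}

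On arrival at a leaf, therefore, each measured line sum gives one value of
$\Delta^{|s|}U$. The central lemma says that if an integer sequence is known to
within $B$, then roughly one in every $k/\log B$ values of its $k$-th difference
determines it. Let $H_2(t)=-t\log t-(1-t)\log(1-t)$.

\begin{lemma}[Sampled differences]\label{lem:sample}
Let $0<\eta\le2^{-8}$, $B\ge1$, $\nu\ge0$, and let $k,L$ be positive integers with
\begin{equation}\label{eq:cond}
  2^{(1-H_2(\eta))k/L}\ge11(k+1)^2B,\qquad
  \nu\,k\,e^{2(k+1)/L}\,\eta^{\eta k}<\tfrac14 .
\end{equation}
Let $u:\ZZ\to\ZZ$, and let $v$ be a known real sequence with $|u-v|\le B$ on a
finite interval $I$ and $v=u$ outside $I$. Suppose that the values
\[
  \Delta^ku(h),\qquad h\in L\ZZ\cap[\min I-k,\max I],
\]
are given with errors at most $\nu$. Then $u$ can be computed in $\cO(k(|I|+k))$
operations, after a precomputation of cost $k^{\cO(1)}$.
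\end{lemma}

\begin{proof}
We sweep upward through $i\in I$, replacing $v(i)$ by $u(i)$. Suppose that $v=u$
below $i$. Put $\kappa=k+1$ and $\xi_d=(-1)^d(u-v)(i+d)$, and define
\[
  F(t)=\sum_{0\le d\le k/2}\xi_d\prod_{r=0}^{d-1}\frac{t-r}{\kappa+r-t}.
\]
Then $F(0)=u(i)-v(i)$. For an integer $0\le t\le k/2$ the product equals
$\binom{k}{t-d}/\binom kt$, so
\begin{equation}\label{eq:F}
  \Delta^k(u-v)(i+t-k)=(-1)^t\sum_{d=0}^t\binom k{t-d}\xi_d=(-1)^t\binom ktF(t).
\end{equation}
Let $t_1<\dots<t_p$ be the integers in $(\eta\kappa,\kappa/2)$ with
$i+t_j-k\in L\ZZ$. By \eqref{eq:cond} we have $L\le k/5$, so
$t_1\le\eta\kappa+L<\kappa/2$ and $t_p+L\ge\kappa/2$. Since
$\binom k{t_j}\ge\binom k{\lceil\eta k\rceil}\ge\eta^{-\eta k}$, the data give each
$F(t_j)$ with error at most $\nu\eta^{\eta k}$. We extrapolate from these values to
$t=0$.

Substitute $z=t/(\kappa-t)$ and write $F(t)=f(z)$. Each factor in $F$ becomes
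\[
  \frac{t-r}{\kappa+r-t}=\frac{(\kappa-r)z-r}{\kappa+r+rz}.
\]
For $|z|\le1$ the numerator has modulus at most $\kappa$ and the denominator at
least $\kappa$. Hence $f$ is analytic on the closed unit disk, with
$|f|\le\kappa B$ there. Put $\rho_j=t_j/(\kappa-t_j)\in(0,1)$ and
\[
  \varphi(z)=\prod_{j=1}^p\frac{\rho_j-z}{1-\rho_jz},\qquad
  c_j=-\frac{\varphi(0)}{\rho_j\varphi'(\rho_j)}.
\]
As $|\varphi|=1$ on the unit circle, the residue theorem gives
\begin{equation}\label{eq:residue}
  \Big|F(0)-\sum_{j=1}^pc_jF(t_j)\Big|
  =\Big|\frac1{2\pi\mathrm{i}}\oint_{|z|=1}
     \frac{\varphi(0)f(z)}{z\,\varphi(z)}\,dz\Big|
  \le\varphi(0)\,\kappa B.
\end{equation}

The function $\log\frac t{1-t}=-H_2'(t)$ is increasing and negative on $(0,1/2)$.
Comparing the sum with an integral, we find
\[
  \log\varphi(0)=\sum_j\log\frac{t_j}{\kappa-t_j}
  \le\frac\kappa L\int_{t_1/\kappa}^{1/2}\log\frac t{1-t}\,dt
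  =-\frac\kappa L\big(1-H_2(t_1/\kappa)\big).
\]
Now $H_2(t_1/\kappa)\le H_2(\eta)+H_2(L/\kappa)$ and $H_2(t)\le t\log(e/t)$.
Therefore $\varphi(0)\le e\kappa\,2^{-(1-H_2(\eta))k/L}$, and the right side of
\eqref{eq:residue} is at most $e/11<1/4$.

To account for the errors in the data, note that
\[
  |c_j|\le\prod_{l\ne j}\frac{1-\rho_l\rho_j}{|\rho_l-\rho_j|}
  =\prod_{l\ne j}\frac{\kappa-t_l-t_j}{|t_l-t_j|}
  \le\frac{(\kappa/L)^{j-1}}{(j-1)!}\,\frac{(\kappa/L)^{p-j}}{(p-j)!}
  \le e^{2\kappa/L}.
\]
By \eqref{eq:cond}, these errors change $\sum c_jF(t_j)$ by less than $1/4$. So
$u(i)$ is the integer nearest to the computed value of $v(i)+\sum c_jF(t_j)$.

The $c_j$ depend on $i$ only through its residue modulo $L$, and can be
precomputed along with the binomial coefficients. We store the sampled values of
$\Delta^k(u-v)$ and update at most $k+1$ of them when $v(i)$ changes. This gives
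the stated cost.
\end{proof}

It remains to predict $U$ as well as possible. Fix an integer $g\ge8$, to be chosen
later, and put
\[
  \delta=4^{-g-1},\qquad a=\lceil\log(4gq^2)\rceil .
\]
Every prediction below is defined using the true values $U^\ev$ at even siblings,
which the traversal of Lemma~\ref{lem:cancel} provides. Each of its entries is a
function of the pixels in $P$. In particular, quantities with subscripts $1$ and
$2$ are independent, because they depend on disjoint sets of columns.

\begin{definition}[Linear prediction]
Put $V=\EE U$ at the root, and
\[
  V^\ev=V_1+V_2,\qquad V^\od=\tfrac12\big(V_2+U^\ev-V_1\big).
\]
The \emph{spread} of the node $(m,s)$ is $x=a+m-2|s|$.
\end{definition}

The error $E=U-V$ obeys $E^\ev=E_1+E_2$ and $E^\od=(E_2-E_1)/2$. Thus $2^{|s|}E$ is
a signed sum of $2^m$ independent centered pixels. Hoeffding's inequality
\cite{hoeffding} bounds the probability that such a sum has modulus at least $t$ by
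$2\exp(-2t^2/(2^mq^2))$. It follows that
\begin{equation}\label{eq:hoeffding}
  \PP(|U-V|\ge t)\le2\exp(-8g\,t^2\,2^{-x}).
\end{equation}
When $x\le0$, rounding $V$ gives the wrong value of an entry with probability at
most $2e^{-2g}\le\delta$.

A constant error probability can be driven down by voting. The rule below is the
min-sum rule of coding theory adapted to integer values, and its analysis follows
Ar{\i}kan's recursion for Bhattacharyya parameters \cite{arikan}.

\begin{lemma}[Voting]\label{lem:vote}
Suppose that at some node we have an integer prediction $\widehat U$, each interior
entry of which is wrong with probability at most $\delta$. Start a counter at
$\gamma=g$, and replace it by $\gamma-1$ on passing to an even child and by
$2\gamma$ on passing to an odd child. With $\cO(1)$ operations per entry, the
prediction can be extended to the descendants so that each interior entry is wrong
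with probability at most $2^{-\gamma}$.
\end{lemma}

\begin{proof}
Give every initial entry the weight $w=1$. At an even child, predict
$\widehat U_1+\widehat U_2$ with weight $\min(w_1,w_2)$. At an odd child there are
two candidates, $U^\ev-\widehat U_1$ with weight $w_1$ and $\widehat U_2$ with
weight $w_2$. If they agree, predict their value with weight $w_1+w_2$. Otherwise
predict the heavier one, or the first in case of a tie, with weight $|w_1-w_2|$.

Let $\Lambda=w$ for a correct entry and $\Lambda=-w$ for a wrong one. Checking the
cases gives $\Lambda^\ev\ge\min(\Lambda_1,\Lambda_2)$ and
$\Lambda^\od\ge\Lambda_1+\Lambda_2$. Hence $\zeta=\EE\,2^{-(g+1)\Lambda}$ satisfies
$\zeta^\ev\le\zeta_1+\zeta_2$ and, by independence, $\zeta^\od\le\zeta_1\zeta_2$.
Initially $\zeta\le2^{-g-1}+\delta2^{g+1}=2^{-g}$, so $\zeta\le2^{-\gamma}$
throughout. A wrong entry has $\Lambda\le0$, which has probability at most $\zeta$.
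\end{proof}

Linear prediction and voting suffice for Theorem~\ref{thm:general}. To reach the
exact entropy we also use the best possible prediction, but only on a bounded
number of levels. In the next two lemmas we assume the setting of
Theorem~\ref{thm:main}. Attach side information $Y$ to each entry: it is empty at
the root, and
\[
  Y^\ev=(Y_1,Y_2),\qquad Y^\od=(Y_1,Y_2,U^\ev).
\]
For an interior entry, the law of $(U,Y)$ depends only on the node, and not on
$n,\ell,h$. Let $p_Y$ be the conditional law of $U$ given $Y$. Guessing a mode of
$p_Y$ fails with probability
\[
  \theta=1-\EE\max_up_Y(u).
\]
The law $p_Y$ is always log-concave. At an even child it is the convolution of two
log-concave laws, which is log-concave \cite{hoggar}. At an odd child it is
proportional to $p_{Y_1}(U^\ev-u)\,p_{Y_2}(u)$.

We need a lower bound for the conditional entropy $H(U\,|\,Y)$ that can be followed
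along a single path of the tree. Call a node \emph{$\sigma$-smooth} if there are
nonnegative functions $Z,Z'$ of the pixels in $P$, with mean $1$ and variance at
most $\sigma$, such that
\begin{equation}\label{eq:smooth}
  \EE[Z\,f(U+1,Y)]=\EE[Z'f(U,Y)]\qquad\text{for all }f.
\end{equation}
The number $\sigma$ plays the role of a Fisher information. The even case of (ii)
below is modeled on the discrete Stam inequality of \cite{kagan}.

\begin{lemma}[Smoothness]\label{lem:smooth}
~
\begin{enumerate}[label=(\roman*)]
\item A node with $\theta>0$ is $(1/\theta)$-smooth.
\item If a node is $\sigma$-smooth, then its even child is $(\sigma/2)$-smooth and
its odd child is $((1+\sigma)^2-1)$-smooth.
\item At a $\sigma$-smooth node, $H(U\,|\,Y)\ge-\frac12\log\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $\mu_Y(u)=\min(p_Y(u),p_Y(u+1))$. Since $p_Y$ is unimodal,
$\sum_u\mu_Y(u)=1-\max_up_Y(u)$. Thus
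\[
  Z=\frac{\mu_Y(U)}{\theta\,p_Y(U)},\qquad Z'=\frac{\mu_Y(U-1)}{\theta\,p_Y(U)}
\]
have mean $1$ and satisfy \eqref{eq:smooth}. They are bounded by $1/\theta$, so
their second moments are too.

(ii) For the even child take $(Z_1+Z_2)/2$ and $(Z_1'+Z_2')/2$. For the odd child,
raising $U^\od$ by one while keeping $Y^\od$ fixed means replacing $(U_1,U_2)$ by
$(U_1-1,U_2+1)$. Applying \eqref{eq:smooth} to each of the two independent entries
gives, for all $f$,
\[
  \EE[Z_1'Z_2\,f(U_1-1,U_2+1,Y_1,Y_2)]=\EE[Z_1Z_2'\,f(U_1,U_2,Y_1,Y_2)].
\]
So we may take $Z_1'Z_2$ and $Z_1Z_2'$. The variance bounds follow from
independence.

(iii) Let $f(u,Y)$ be the indicator that $u$ exceeds a chosen mode of $p_Y$. Then
\[
  1-\theta=\EE f(U+1,Y)-\EE f(U,Y)
  =\EE[(1-Z)f(U+1,Y)]+\EE[(Z'-1)f(U,Y)].
\]
The right side is at most $\frac12\EE|Z-1|+\frac12\EE|Z'-1|\le\sqrt\sigma$.
Finally, $H(U\,|\,Y)\ge-\EE\log\max_up_Y(u)\ge-\log(1-\theta)$ by Jensen's
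inequality.
\end{proof}

Now descend the tree along an infinite random path, choosing each child by a fair
coin. In the next two lemmas, probabilities refer to this path. Let $x_m$,
$\theta_m$ and $S_m$ be the values of $x$, $\theta$ and $H(U\,|\,Y)$ at depth $m$.
Then $x_m$ is a simple random walk started at $a$, which rises at even steps. By
\eqref{eq:hoeffding}, the linear prediction leaves about $x_m/2$ bits of an entry
undetermined. The following lemma shows that on the nodes where guessing has never
worked, these bits add up to no more than the entropy.

\begin{lemma}[Entropy bound]\label{lem:entropy}
Let $\mathcal E_m$ be the event that $x_j>0$ and $\theta_j>\delta$ for all
$j\le m$. Then
\[
  \lim_{m\to\infty}\EE[x_m;\mathcal E_m]\le2H.
\]
\end{lemma}

\begin{proof}
Let $\QQ$ be the law of the path whose density on the first $m$ steps is
$(x_m/a)\mathbf 1\{x_0,\dots,x_m>0\}$. Under $\QQ$, the spread is the Markov chain
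on the positive integers that moves from $y$ to $y\pm1$ with probability
$(y\pm1)/(2y)$.

We recall some standard facts about this chain. The function $1/y$ is harmonic for
$y\ge2$, so from $y'\ge y$ the chain hits $y$ with probability $y/y'$. From $y$ it
never returns to $y$ with probability $1/(2y)$. Hence $x_m\to\infty$ almost surely,
and from a state $M$ the expected number of visits to $y$ is
$2y\min(1,y/M)\le2y^2/M$. In particular, from the state $M$,
\begin{equation}\label{eq:green}
  \EE_\QQ\sum_{j\ge0}2^{-x_j}\le\frac1M\sum_{y\ge1}2y^22^{-y}=\frac{12}M .
\end{equation}
Given that the chain leaves $y$ forever, any first $j$ steps that stay above $y$
and end at $y'$ have probability
$2y\cdot2^{-j}(y'/y)(1-y/y')=2^{-(j-1)}(y'-y)$. So after its last visit to $y$, the
chain minus $y$ is a copy of the same chain started at $1$.

Put $M=\lceil12/\delta\rceil$. Call a time $t$ \emph{good} if
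\[
  x_{t+M}=x_t+M\qquad\text{and}\qquad\sum_{j\ge t+M}2^{x_t-x_j}\le2\delta .
\]
From any state $y$, the last visit to $y$ is good with probability at least
$2^{-M}$, by the preceding paragraph, \eqref{eq:green} and Markov's inequality.
Thus the conditional probability that a good time exists, given any initial part of
the path, is at least $2^{-M}$. By L\'evy's zero--one law, a good time exists
$\QQ$-almost surely.

Consider a path in $\mathcal E_\infty=\bigcap_m\mathcal E_m$ with a good time $t$.
By Lemma~\ref{lem:smooth}, its node at depth $t$ is $(1/\delta)$-smooth, and its
node at depth $t+M$ is $(2^{-M}/\delta)$-smooth. Put $J_{t+M}=2^{-M}/\delta$ and
\[
  J_{j+1}=\begin{cases}
    \frac12J_j(1+J_j/4)&\text{at an even step},\\
    2J_j&\text{at an odd step}.
  \end{cases}
\]
Since $\ln\frac{1+e^J}2\le J/2+J^2/8$, Lemma~\ref{lem:smooth}(ii) shows that the
node at depth $j\ge t+M$ is $(e^{J_j}-1)$-smooth. The ratio
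$G_j=2^{x_t-x_j}/J_j$ starts at $\delta$ and is unchanged at odd steps. At even
steps,
\[
  G_{j+1}=\frac{G_j}{1+J_j/4}\ge G_j-\tfrac14\,2^{x_t-x_j}.
\]
As $t$ is good, $G_j\ge\delta/2$ for all $j\ge t+M$. Hence $J_j=\cO(2^{-x_j})$
along this path, and Lemma~\ref{lem:smooth}(iii) gives
$\liminf S_j/x_j\ge1/2$.

The map $(U_1,U_2)\mapsto(U^\ev,U^\od)$ is a bijection. By the chain rule, the
conditional entropies at two siblings therefore average to that at their parent,
so $\EE S_m=H$. Consequently
\[
  H\ge\EE[S_m;\mathcal E_m]=a\,\EE_\QQ[S_m/x_m;\mathcal E_m].
\]
Fatou's lemma gives $H\ge\frac a2\QQ(\mathcal E_\infty)$. This is the claim, since
$\EE[x_m;\mathcal E_m]=a\,\QQ(\mathcal E_m)\to a\,\QQ(\mathcal E_\infty)$.
\end{proof}

We can now choose the terminal nodes. For Theorem~\ref{thm:main}, fix a depth $m_0$
and \emph{mark} the nodes of depth at most $m_0$ with $\theta\le\delta$. For
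Theorem~\ref{thm:general}, put $m_0=0$ and mark no nodes. We assume that $n$ is
large, so that $6n>g$.

\begin{definition}[Schedule]\label{def:schedule}
Along each path from the root, alternate between two phases, starting with a wait.
\begin{itemize}
\item A \emph{wait} ends at the first node, possibly its initial one, that is
marked or has $x\le0$. A vote starts at that node.
\item A \emph{vote} runs the counter of Lemma~\ref{lem:vote} from $\gamma=g$. If
$\gamma$ falls to $2$, the vote \emph{fails} and a wait starts at that node. If
$\gamma$ reaches $6n$ or more, the node is \emph{solved} and the schedule stops.
\end{itemize}
A node is \emph{open} if neither it nor any ancestor is solved. The terminal nodes
are the solved nodes and the open leaves.
\end{definition}

The schedule does not depend on the image. Let $\tau$ be the time at which the
first wait ends on the random path, let $\mathcal A_m$ be the event that the node
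at depth $m$ is open, and write $x^+=\max(x,0)$.

\begin{lemma}[Open nodes]\label{lem:open}
Fix $g,q,m_0$ and the marked nodes. As $n\to\infty$, uniformly for
$n/2\le m\le n$,
\[
  \PP(\mathcal A_m)=\cO(n^{-1/2}),\qquad
  \EE[x_m^+;\mathcal A_m]\le\EE[x_{m_0};\tau>m_0]+\frac{C_0\,a}{\sqrt g}+o(1),
\]
where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
Run the schedule on the infinite path. Each vote starts at a stopping time, and its
course is independent of the past. Let $T$ be the length of a vote and
$\mathcal F$ the event that it fails. With $\lambda=0.97$ we have
\[
  \tfrac12(\gamma-1)^{-1/2}+\tfrac12(2\gamma)^{-1/2}\le\lambda\gamma^{-1/2}
  \qquad(\gamma\ge3).
\]
So $\lambda^{-t}\gamma_t^{-1/2}$ is a supermartingale during a vote, and
\[
  \EE[\lambda^{-T};\mathcal F]\le\sqrt{2/g},\qquad
  \PP(T>t)\le\sqrt{6n}\,\lambda^t.
\]
It follows that $\PP(\mathcal F)\le\sqrt{2/g}\le1/2$, that
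$\EE[T;\mathcal F]\le C/\sqrt g$ for an absolute constant $C$, and that
$\EE T^2=\cO(\log^2n)$. The expected number of votes is at most $2$.

Let $y_i$ be the value of $x^+$ at the start of the $i$-th wait, or $0$ if there is
no such wait. Thus $y_1=a$. During a wait, $x^+$ is a nonnegative martingale, so
its expected value at the end of the $i$-th wait is at most $\EE y_i$. The
following vote raises it by at most $T$. Therefore $\Sigma=\sum_{i\ge2}\EE y_i$ is
finite and satisfies
\[
  \Sigma\le\PP(\mathcal F)(a+\Sigma)+2\,\EE[T;\mathcal F],
\]
which gives $\Sigma\le C_0a/\sqrt g$.

By the reflection principle, a simple random walk started at $y\ge0$ stays positive
for $t\ge1$ steps with probability at most $y/\sqrt t$. So the length $D_i$ of the
$i$-th wait satisfies $\EE\min(D_i,m)\le3\sqrt m\,\EE y_i$. On $\mathcal A_m$ the
first $m$ steps are covered by waits and votes, whence
\[
  m\,\PP(\mathcal A_m)\le3\sqrt m\,(a+\Sigma)+2\,\EE T .
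\]
This is the first claim.

For the second, split $\mathcal A_m$ according to the phase in progress at time
$m$. By the martingale property, the first wait contributes at most
$\EE[x_{m_0};\tau>m_0]$, and the later waits contribute at most $\Sigma$. Every
vote starts at a spread of at most $a+m_0$. By the Cauchy--Schwarz inequality, the
votes therefore contribute at most
\[
  (a+m_0)\PP(\mathcal A_m)+\big(2\,\EE T^2\cdot\PP(\mathcal A_m)\big)^{1/2}=o(1).
  \qedhere
\]
\end{proof}

We now assemble the algorithm and count its lines.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i), Theorem~\ref{thm:general} and
Proposition~\ref{prop:noise}]
Fix $0<\eta\le2^{-8}$ and put $c=\eta^2/4$.

\emph{The lines.} We measure only at open leaves. By Lemma~\ref{lem:open} there are
$\cO(2^n/\sqrt n)$ of these. Consider an open leaf with slope $s$, window $I$ and
spread $x$, and let $k=|s|$. If $k<(1-\eta)n/2$, put all lines of slope $s$ that
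meet the square into $\Omega_0$. By Hoeffding's inequality,
\[
  |\Omega_0|\le2Ne^{-\eta^2n/2}\le N^{1-c}
\]
for large $N$. Otherwise put
\[
  B=n2^{x^+/2},\qquad\beta=\log\big(11(n+1)^2B\big),\qquad
  L=\big\lfloor(1-H_2(\eta))\,k/\beta\big\rfloor,
\]
and take the lines of slope $s$ with offsets in $L\ZZ\cap[\min I-k,\max I]$. There
are at most $(|I|+2n)/L$ of them, and those that miss the square need not be
measured. Together with $\Omega_0$, these lines form $\Omega$.

In the second case $x\le a+\eta n$, so $\beta\le\eta n/2+\cO(\log n)$. Since
$H_2(\eta)<0.04$, we get $L\ge0.9/\eta$ for large $n$. The first condition in
\eqref{eq:cond} holds by the choice of $L$. The second holds with $\nu=N^c$,
because
\[
  k\,e^{2(k+1)/L}\,\eta^{\eta k}\le k\,2^{4\eta k}\,2^{-8\eta k}
  \le n\,2^{-1.9\eta n},\qquad N^c\le2^{\eta n}.
\]

\emph{The algorithm.} Run the traversal of Lemma~\ref{lem:cancel} with the terminal
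nodes of Definition~\ref{def:schedule}, computing $V$ at every visited node. When a
vote starts at a marked node, initialize $\widehat U$ by a mode of $p_Y$. This uses
a table whose size is independent of $N$. When a vote starts at any other node,
initialize $\widehat U$ by rounding $V$. In both cases Lemma~\ref{lem:vote}
applies, and we update $\widehat U$ by its rule.

At a solved node, take $\widehat U$ as the value of $U$ on the window. At an open
leaf, subtract $K$ from the data to obtain values of $\Delta^kU$. If the lines of
this slope lie in $\Omega_0$, round these values and sum $k$ times. Otherwise apply
Lemma~\ref{lem:sample}, with $v=V$ on the window and $v=U$ off it. The predictions
cost $\cO(1)$ operations per entry at each node, and each leaf costs $\cO(n2^n)$.
The total is $\cO(N\log N)$.

\emph{Correctness.} By Lemma~\ref{lem:prop}(ii), exactly $N$ entries at terminal
nodes have $h\in I$, and all of them are interior. Call such an entry \emph{bad} if
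$\widehat U\ne U$ at a solved node, or if $|U-V|>B$ at an open leaf. Here the
predictions are formed from the true values $U^\ev$. By Lemma~\ref{lem:vote} and
\eqref{eq:hoeffding}, each entry is bad with probability at most $2^{-6n}=N^{-3}$.
With probability at least $1-N^{-2}$, none is bad. In that event, induction along
the traversal shows that the algorithm finds the true $U$ at every terminal node,
whatever the permitted errors in the data. It therefore returns $A$.

\emph{The number of lines.} For a slope outside $\Omega_0$ we have
$1/L\le2\eta$ and $(1-H_2(\eta))k/\beta<L+1$. Hence
\[
  \frac1L\le\frac{2C(\eta)\beta}n,\qquad
  C(\eta)=\frac{1+2\eta}{(1-H_2(\eta))(1-\eta)},
\]
and $C(\eta)\to1$ as $\eta\to0$. Write $I_j$ for the window at depth $j$ of the
random path. Summing over the leaves gives
\[
  |\Omega|\le N^{1-c}
  +\frac{2C(\eta)\,2^n}n\,\EE\big[(|I_n|+2n)\beta;\mathcal A_n\big].
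\]
Let $m=n-\lceil\log n\rceil$. Then $\mathcal A_n\subset\mathcal A_m$ and
$\beta\le x_m^+/2+\cO(\log n)$. By Lemma~\ref{lem:prop}(ii), the conditional mean
of $|I_n|$ given the first $m$ steps is $|I_m|\le2^n(1+1/n)$. Using
Lemma~\ref{lem:open} and $\log N=2n$, we obtain
\begin{equation}\label{eq:count}
  |\Omega|\le2C(\eta)
  \Big(\EE[x_{m_0};\tau>m_0]+\frac{C_0\,a}{\sqrt g}+o(1)\Big)\frac N{\log N}.
\end{equation}

For Theorem~\ref{thm:main}(i), note that $a=\cO(\log g)$ for fixed $q$. So we may
first choose $g$ to make $C_0a/\sqrt g$ as small as we wish. The event
$\{\tau>m_0\}$ equals $\mathcal E_{m_0}$, so by Lemma~\ref{lem:entropy} we may then
choose $m_0$ so that the first term in \eqref{eq:count} exceeds $2H$ by as little
as we wish. Taking $\eta$ small gives $|\Omega|\le(4+\varepsilon)HN/\log N$.

For Theorem~\ref{thm:general}, the first term in \eqref{eq:count} is
$a\le2\log q+\log(8g)$. Choose $g$ and $\eta$, depending only on $\varepsilon$, so
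that $4C(\eta)(1+C_0/\sqrt g)<4+\varepsilon$. The claim follows with
$C_\varepsilon=\frac12\log(8g)$.
\end{proof}

The converse is a counting argument in the manner of \cite{ER}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Here $A$ is the original image, without a margin. By fixing its random choices, we
may assume that the procedure is deterministic. The four quadrants contain at most
$6N$ lines that meet the square, each with at most $2^n$ pixels. By Hoeffding's
inequality, all their sums lie within $q\sqrt{n2^n}$ of their means, except with
probability at most $12Ne^{-2n}=o(1)$. On this event each query has at most
$2q\sqrt{n2^n}+1=N^{1/4+o(1)}$ possible answers. The procedure therefore recovers
at most $2^{(1-\varepsilon/4+o(1))HN}$ images in this event.

By the law of large numbers, with probability $1-o(1)$ the image is one whose
probability is at most $2^{-(1-\varepsilon/8)HN}$. The probability of success is
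thus at most $2^{-(\varepsilon/8-o(1))HN}+o(1)=o(1)$.
\end{proof}

\section{Conclusion}

For independent pixels with a common log-concave law on a finite set of integers,
the ADRT has a sharp recovery threshold at $4HN/\log N$ line sums. One quadrant, a
fixed choice of lines and $\cO(N\log N)$ operations attain it. Further quadrants,
adaptivity and unlimited computation bring no gain to first order. The repeated
differences that an exact inverse has to undo turn out to be what lets a single
line sum resolve many pixels.

Our constants are not optimized, and the data are sums over digital lines rather
than samples of the continuous transform. We do not know whether
$\cO(N/\log N)$ line sums determine \emph{every} binary image, or whether the
constant $4H$ remains valid for laws that are not log-concave.

\begin{thebibliography}{99}

\bibitem{AFST}
G.~S. Alberti, A.~Felisi, M.~Santacesaria, and S.~I. Trapasso,
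\emph{Compressed sensing for inverse problems and the sample complexity of the
sparse Radon transform}, arXiv:2302.03577.

\bibitem{arikan}
E.~Ar{\i}kan, \emph{Channel polarization: A method for constructing
capacity-achieving codes for symmetric binary-input memoryless channels},
IEEE Trans. Inform. Theory, 55 (2009), pp.~3051--3073.

\bibitem{brady}
M.~L. Brady, \emph{A fast discrete approximation algorithm for the Radon
transform}, SIAM J. Comput., 27 (1998), pp.~107--119.

\bibitem{CM}
D.~G. Cantor and W.~H. Mills, \emph{Determination of a subset from certain
combinatorial properties}, Canad. J. Math., 18 (1966), pp.~42--48.

\bibitem{ER}
P.~Erd\H{o}s and A.~R\'enyi, \emph{On two problems of information theory},
Magyar Tud. Akad. Mat. Kutat\'o Int. K\"ozl., 8 (1963), pp.~229--243.

\bibitem{GGP}
R.~J. Gardner, P.~Gritzmann, and D.~Prangenberg, \emph{On the computational
complexity of reconstructing lattice sets from their X-rays},
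Discrete Math., 202 (1999), pp.~45--71.

\bibitem{GD96}
W.~A. G\"otz and H.~J. Druckm\"uller, \emph{A fast digital Radon transform---an
efficient means for evaluating the Hough transform},
Pattern Recognition, 29 (1996), pp.~711--718.

\bibitem{GKMZ}
E.~Gouillart, F.~Krzakala, M.~M\'ezard, and L.~Zdeborov\'a,
\emph{Belief-propagation reconstruction for discrete tomography},
Inverse Problems, 29 (2013), 035003.

\bibitem{HAT}
S.~Haghighatshoar, E.~Abbe, and E.~Telatar, \emph{Adaptive sensing using
deterministic partial Hadamard matrices}, arXiv:1202.6555.

\bibitem{hoeffding}
W.~Hoeffding, \emph{Probability inequalities for sums of bounded random
variables}, J. Amer. Statist. Assoc., 58 (1963), pp.~13--30.

\bibitem{hoggar}
S.~G. Hoggar, \emph{Chromatic polynomials and logarithmic concavity},
J. Combin. Theory Ser. B, 16 (1974), pp.~248--254.

\bibitem{kagan}
A.~Kagan, \emph{A discrete version of the Stam inequality and a characterization
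of the Poisson distribution}, J. Statist. Plann. Inference, 92 (2001), pp.~7--12.

\bibitem{range}
W.~Li, K.~Ren, and D.~Rim, \emph{A range characterization of the single-quadrant
ADRT}, arXiv:2010.05360.

\bibitem{lindstrom}
B.~Lindstr\"om, \emph{On a combinatorial problem in number theory},
Canad. Math. Bull., 8 (1965), pp.~477--490.

\bibitem{PSS}
S.~Petra, C.~Schn\"orr, and A.~Schr\"oder, \emph{Critical parameter values and
reconstruction properties of discrete tomography: Application to experimental
fluid dynamics}, arXiv:1209.4316.

\bibitem{press}
W.~H. Press, \emph{Discrete Radon transform has an exact, fast inverse and
generalizes to operations other than sums along lines},
Proc. Natl. Acad. Sci. USA, 103 (2006), pp.~19249--19254.

\bibitem{rim}
D.~Rim, \emph{Exact and fast inversion of the approximate discrete Radon transform
from partial data}, Appl. Math. Lett., 102 (2020), 106159.

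\bibitem{oblique}
D.~Rim, \emph{Explicit oblique inverses of the approximate discrete Radon
transform}, arXiv:2610.23363.

\bibitem{RLH}
S.~Roux, H.~Leclerc, and F.~Hild, \emph{Efficient binary tomographic
reconstruction}, arXiv:1309.0985.

\bibitem{yuan}
S.~Yuan, L.~Yao, Y.~Li, H.~Zhang, J.~Wang, W.~Tong, and Z.~Ma, \emph{Achieving the
fundamental limit of lossless analog compression via polarization},
arXiv:2312.06200.

\end{thebibliography}

\end{document}
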